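# The Depth of a Transferable Region: Sharp Statistical and Computational Limits of Sample-Level Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-level transfer learning keeps the source observations that follow the target model and discards the others. Its strongest existing guarantees belong to oracles that know the target coefficient. We determine what is possible without this knowledge, for sparse quantile regression with sources that follow the target model on an unknown covariate region and are arbitrary elsewhere. Suppose that a fraction $\alpha$ of the $N$ source observations lie in the region, at distance at least $\rho\le1$ from its complement. For classes of regions that contain the sparse slabs and have comparable entropy, the minimax effective sample size is $N\alpha(\rho\vee\alpha)^2$. One estimator attains it adaptively and is never worse in order than target-only estimation. The depth $\rho$ also governs computation. Under Gaussian designs, $p^{O(\rho^{-2}\log^2(1/\epsilon))}$ source observations and operations give accuracy $\epsilon$ for a region of any shape, and this exponent is optimal among statistical query algorithms. With polynomial resources, no such algorithm improves on using or discarding the whole source by more than logarithmic factors, even when a factor $s\log p$ is statistically available.

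## 1 Introduction

An $s$-sparse quantile regression coefficient in $\mathbb R^p$ can be estimated from $n_0$ observations with squared error of order $s\log p/n_0$ (Belloni and Chernozhukov, 2011). Transfer learning improves this rate with data from related sources. Most methods accept or reject each source as a whole (Li et al., 2022; Tian and Feng, 2023; Zhang and Zhu, 2025). Chakraborty and Maity (2026) study the cost of not knowing which sources to accept.

Zhao et al. (2026) ask whether this all-in-or-all-out strategy wastes information, and propose to select and weight individual observations. Xing et al. (2026) develop the idea for quantile regression. Their oracle has squared error $s\log p/(n_0+\mathbb En_{\mathcal I})$, where $n_{\mathcal I}$ counts the selected observations. Each selected observation thus appears to be worth one target observation. However, the oracle weights are functions of the coefficient being estimated. With fixed screening parameters, the bound for the feasible estimator of Xing et al. (2026, Theorem 5) contains a pilot error term no smaller than the target-only rate. Zhao et al. (2026) recover their oracle rate when the sources are already close to the target on average. These results leave open how much a partially transferable source is worth, and whether an efficient algorithm can collect that value.

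Several neighboring problems have been studied. Conditional linear regression looks for a subgroup on which some linear model fits (Juba, 2017; Calderon et al., 2020; Izzo et al., 2023). List-decodable regression returns several candidates when most observations are outliers (Karmalkar et al., 2019; Diakonikolas et al., 2021), and trusted data can choose among such candidates (Charikar et al., 2017). There the attainable error is proportional to the noise level and does not vanish as the sample grows. Diakonikolas et al. (2026) obtain optimal rates and computational barriers for clean covariates and contaminated responses, without geometric structure on the clean part.

We let the sources agree with the target on an unknown region, and make no assumption on their responses elsewhere. The decisive quantity is the *depth* of an observation, its distance from the complement of the region. Our contributions are as follows.

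1. We find the minimax rate. If a fraction $\alpha$ of the source observations have depth at least $\rho$, each of them is worth $(\rho\vee\alpha)^2$ target observations. The effective sample size is $\alpha N$ for whole sources, but only $\alpha^3N$ for the thin slabs selected by existing sample-level rules. Our estimator adapts to the region, its mass, its depth and its bias.

2. We find the statistical query complexity of reaching accuracy $\epsilon$, which is $p^{\Theta(\rho^{-2}\log^2(1/\epsilon))}$. The algorithm needs no model for the region and never estimates it. The lower bound already holds for slabs.

3. We answer the question of Zhao et al. (2026) in this model. All-in-or-all-out can lose a factor $s\log p$ statistically. Nevertheless, no polynomial statistical query algorithm beats it by more than logarithmic factors.

Section 2 introduces the model and the estimators. Section 3 states the results. The proofs are in the Supplementary Material.

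We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_0$ is the number of nonzero entries of $v$. For a fixed $\tau\in(0,1)$, let $\psi_\tau(y)=\tau-\mathbf 1\{y\le0\}$, so that $y\psi_\tau(y)$ is the check loss. Let $\chi(y)=(-1)\vee(y\wedge1)$. Positive constants $c,C$ depend only on $\tau$ and on the fixed parameters $\kappa,\sigma,\zeta,A$ below. The dimension $p$ exceeds such a constant.

## 2 Methodology

### 2.1 Quantile regression models with partially transferable sources

The target sample consists of $n_0$ independent copies of $(X^{(0)},Y^{(0)})$. The conditional $\tau$-quantile of $Y^{(0)}$ is $X^{(0)\top}\beta$, where $\|\beta\|_0\le s$. Independently, we observe $N$ independent copies of a source observation $(W,Y)$. Here $W=(L,X)$, the label $L\in[K]$ identifies the source, and $X\in\mathbb R^p$.

Call a distribution function $F$ *regular at* $q$ if $F(q)=\tau$ and
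$$\kappa|y|\le|F(q+y)-\tau|\le|y|/\kappa,\qquad |y|\le1 .$$
The constant $\kappa\in(0,1)$ is small enough that the standard normal and Laplace densities exceed $\kappa$ within distance one of their $\tau$-quantiles. For $w=(k,x)$ and $b\in\mathbb R^p$, set
$$\eta_b(w)=|q(w)-x^\top b|\wedge1$$
if the law of $Y$ given $W=w$ is regular at some $q(w)$. Otherwise set $\eta_b(w)=1$. This definition requires nothing of the source responses.

A *region* is a Borel set $G\subseteq[K]\times\mathbb R^p$. Its depth function, deep part and discrepancy from $b$ are
$$D_G(k,x)=\inf\{\|x-x'\|:(k,x')\notin G\},\qquad G_\rho=\{w\in G:D_G(w)\ge\rho\},$$
$$\Delta(G,b)=\mathbb E[\mathbf 1_G(W)\,\eta_b(W)^2].$$
In particular $G_0=G$. Source-level selection uses regions $\mathcal A\times\mathbb R^p$, whose points have infinite depth. The covariate screening rule of Zhao et al. (2026) and Xing et al. (2026) uses slabs $\{k\}\times\{x:|x^\top\delta^{(k)}|\le M_k\}$.

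### 2.2 Scoring of candidate models

An *expert* $e=(G,b)$ predicts $x^\top b$ on $G$ and is inactive elsewhere. The first procedure replaces each response by a forecast that is nearly noiseless wherever some expert is correct. Experts are scored against these forecasts.

**Algorithm 1 (Scoring).** The input is a sample $(W_i,Y_i)_{i\le n}$ and a finite family of experts, with weights $\omega_0(e)>0$ of total at most one. For $i=1,\dots,n$:

1. Let $V_i$ be the smallest root $v$ of $\sum_{e=(G,b)}\omega_{i-1}(e)\mathbf 1_G(W_i)\chi(X_i^\top b-v)=0$. If no expert is active, let $V_i=0$.
2. Set $c_i(e)=\mathbf 1_G(W_i)\chi(X_i^\top b-V_i)$ and $\omega_i(e)=\omega_{i-1}(e)\{1+(\kappa/8)c_i(e)\psi_\tau(Y_i-V_i)\}$.

Return the scores $S(e)=\sum_ic_i(e)^2$.

This is a sleeping experts scheme (Freund et al., 1997). It uses the update of Cesa-Bianchi et al. (2007) and a defensive forecast (Vovk et al., 2005). Tosh and Hsu (2022) and Sun et al. (2026) obtain groupwise prediction bounds from such schemes. Our task is to pass from prediction on an unknown region to estimation of $\beta$.

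To *select* from a weighted list of vectors, we run Algorithm 1 on target data with every vector active everywhere. We then return a minimizer of $S(e)+\log\{1/\omega_0(e)\}$.

### 2.3 Sample-level transfer learning

**Scenario I: when computation is unrestricted.** Let $\mathcal G$ be a finite class of candidate regions. Fix an integer $A\ge1$. Let $\mathcal B$ be the set of vectors with entries in $p^{-A-1}\mathbb Z\cap[-2p^A,2p^A]$, and let $\mathcal B_s$ be the set of its $s$-sparse members. The weights $\pi(\delta)=p^{-(2A+4)\|\delta\|_0}/3$ have total at most one on $\mathcal B$.

**Algorithm 2 (Adaptive transfer).**

1. *Scoring.* Run Algorithm 1 on the source sample, with experts $\mathcal G\times\mathcal B_s$ and uniform weights.
2. *Screening.* For integers $0\le j\le a\le\log_2N$ and $0\le m\le\log_2n_0$, put $\rho_{a,j}=2^{-j}\mathbf 1\{j<a\}$. Let $\mathcal C_{a,j,m}$ contain each $b\in\mathcal B_s$ for which some $G\in\mathcal G$ satisfies
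$$\#\{i:W_i\in G_{\rho_{a,j}}\}\ge2^{-a}N,\qquad S(G,b)\le2^{-a}4^{m-j}N/n_0. \tag{2.1}$$
3. *Ranking.* Order each $\mathcal C_{a,j,m}$ by repeatedly taking an element farthest from those already taken. List its $l$-th element with weight $2^{-a-j-m-4}l^{-2}$. Also list the zero vector with weight $1/8$.
4. *Selection.* Form $b+\delta$ for every listed $b$ and every $\delta\in\mathcal B$, multiplying the weight of $b$ by $\pi(\delta)$. Select $\hat\beta$ from these vectors.

**Scenario II: when computation is restricted.** Consider one source with standard normal covariates, and no class of regions. We reweight the source toward a small Gaussian cloud around a random point. Occasionally the cloud lies almost entirely in the transferable region, and the target sample recognizes the resulting estimate. The exact importance weights have variance exponential in $p$, so we truncate their Hermite expansion.

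Let $\mathrm{He}_{\mathbf j}$ be the orthonormal Hermite polynomials on $\mathbb R^p$, of degree $|\mathbf j|$. Given an accuracy $\epsilon$ and a depth $\rho$, put
$$\Lambda=\log(1/\epsilon),\qquad\theta=\rho/(4\sqrt\Lambda),\qquad m=\lceil320\Lambda^2/\rho^2\rceil. \tag{2.2}$$

**Algorithm 3 (Transfer by random weighting).**

1. *Initial estimation.* Compute the $\ell_1$-penalized quantile regression estimator $\tilde\beta$ from half of the target sample.
2. *Weighting.* From the source sample, form
$$\hat g=\sum_{|\mathbf j|\le m}(\cos\theta)^{|\mathbf j|}\,\hat g_{\mathbf j}\,\mathrm{He}_{\mathbf j},\qquad\hat g_{\mathbf j}=\frac1N\sum_{i=1}^N\psi_\tau(Y_i-X_i^\top\tilde\beta)\,\mathrm{He}_{\mathbf j}(X_i).$$
3. *Candidates.* Draw $\lceil\epsilon^{-2}\rceil$ independent points $z_l\sim N(0,I_p)$. List the vectors $\tilde\beta+k\epsilon^3\nabla\hat g(z_l)$ for integers $0\le k\le\epsilon^{-4}$.
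4. *Selection.* Select $\hat\beta_{\mathrm{rw}}$ with uniform weights, using the other half of the target sample.

## 3 Theoretical Analysis

### 3.1 When computation is unrestricted

**Assumption 1.** The source covariates can be written as $X=U+\sigma Z$, where $0<\sigma\le1$ and $Z\sim N(0,I_p)$ is independent of $(L,U)$. Moreover, $\mathbb E(X^\top v)^2\le\zeta\|v\|^2$ for all $v$, where $\zeta\ge1$. The target covariates satisfy the same conditions, with their own $U$.

**Assumption 2.** The law of $Y^{(0)}$ given $X^{(0)}=x$ is regular at $x^\top\beta$.

**Assumption 3.** The quantities $n_0$, $N$, $K$ and $\|\beta\|_\infty$ are at most $p^A$.

Assumption 1 covers Gaussian designs with unknown, source-specific covariances whose eigenvalues lie in $[\sigma^2,\zeta]$. It also allows heavy-tailed and multimodal designs. Throughout, let
$$H=\log|\mathcal G|+s\log p,\qquad\vartheta=\vartheta(\alpha,\rho)=\alpha(\rho\vee\alpha)^2 .$$

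The forecast in Algorithm 1 has the form $V_i=v_i(W_i)$, where the function $v_i$ is determined by the first $i-1$ observations. Define the population score
$$\bar S(G,b)=\sum_{i=1}^n\int\mathbf 1_G(w)\,\chi\{x^\top b-v_i(w)\}^2\,d\mathbb P_W(w).$$

**Lemma 1.** *Let $t\ge1$.*

*(a) For each fixed expert $e$, with probability at least $1-2e^{-t}$,*
$$S(e)\le C[\log\{1/\omega_0(e)\}+t+n\Delta(e)].$$

*(b) With probability at least $1-e^{-t}$, all experts satisfy $\bar S(e)\le2[S(e)+\log\{1/\omega_0(e)\}+t]$.*

*(c) Under Assumptions 1 and 2, suppose that $\hat b$ is selected, using $n$ target observations, from a fixed list containing $b$ with weight $\omega$. With probability at least $1-3e^{-t}$,*
$$\|\hat b-\beta\|^2\wedge1\le C\big[\|b-\beta\|^2+\{\log(1/\omega)+t\}/n\big].$$

Many experts can have small scores, since different regions may follow different linear models. The next lemma is the main geometric step. It bounds the number of essentially different slopes that one function can have, independently of the dimension and of the shapes of the regions.

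**Lemma 2.** *Let $W$ satisfy Assumption 1, and let $V$ be a function of $W$ and of an independent random index. Let $\alpha\in(0,1]$, $\rho\in[0,1]$ and $0<r\le1/5$. Suppose that $(G^j,b_j)$, $j\in[J]$, satisfy*
$$\mathbb P(W\in G^j_\rho)\ge\alpha,\qquad\mathbb E[\mathbf 1_{G^j}(W)\chi(X^\top b_j-V)^2]\le r^2\vartheta(\alpha,\rho),$$
*and that $\|b_j-b_l\|\ge6400r/\sigma$ for $j\ne l$. Then $J\le64/\alpha^2$.*

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $t\ge1$ and $s\log p+t\le cn_0$. Fix any $G\in\mathcal G$, $\rho\in[0,1]$ and $\alpha>0$ with $\mathbb P(W\in G_\rho)\ge\alpha$. Fix any $b$ with $\|b\|_0\le s$ and $\|b\|_\infty\le p^A$. With probability at least $1-3e^{-t}-5e^{-H}$,*
$$\|\hat\beta-\beta\|^2\le C\left[\frac{s\log p}{n_0}\wedge\left\{\frac{H/N+\Delta(G,b)}{\alpha(\rho\vee\alpha)^2}+\frac{\log(e/\alpha)}{n_0}+\sum_{l=1}^p\Big((\beta_l-b_l)^2\wedge\frac{\log p}{n_0}\Big)\right\}\right]+\frac{Ct}{n_0}.$$

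The estimator uses none of $G,b,\alpha,\rho$. No gap is assumed between transferable and nontransferable observations, and the first term excludes negative transfer in order. The last sum vanishes for $b=\beta$. For $\|b-\beta\|_1\le h$, it is at most $h^2\wedge h\sqrt{\log p/n_0}$, the usual correction term of source-level methods.

For the converse, consider the sparse slabs
$$\mathcal G_{\mathrm{sl}}=\big\{\{k\}\times\{x:|x^\top\delta|\le1\}:k\in[K],\ \delta\in\mathcal B_s\big\}.$$
This class includes whole sources, through $\delta=0$, and satisfies $\log|\mathcal G_{\mathrm{sl}}|\le Cs\log p$. Let $\mathcal P(\alpha,\rho,\Delta)$ be the set of laws satisfying Assumptions 1–3 for which some $G\in\mathcal G$ has $\mathbb P(W\in G_\rho)\ge\alpha$ and $\Delta(G,\beta)\le\Delta$.

**Theorem 2.** *Suppose that $\mathcal G\supseteq\mathcal G_{\mathrm{sl}}$, $K\ge2$, $s\le\sqrt p/2$ and $s\log p\le cn_0$. Let $1/N\le\alpha\le1/2$, $\rho\in[0,1]$ and $\Delta\ge0$. For every estimator there is a law in $\mathcal P(\alpha,\rho,\Delta)$ under which, with probability at least $1/4$, its squared error is at least*
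$$c\left[\frac{s\log p}{n_0}\wedge\left\{\frac{s\log p/N+\Delta}{\alpha(\rho\vee\alpha)^2}+\frac{\log(K\wedge\alpha^{-1})}{n_0}\right\}\right]. \tag{3.1}$$

If $\log|\mathcal G|=O(s\log p)$ and $K\ge1/\alpha$, Theorems 1 and 2 show that (3.1) is the minimax rate, with no logarithmic gap. For smaller $K$, the bounds differ only in the additive term $\log(1/\alpha)/n_0$. Table 1 summarizes the three regimes.

*Table 1. The value of $\alpha N$ transferable observations when their region is unknown.*

| Depth | Example | Value of one observation | Effective sample size |
|---|---|---|---|
| $\rho\asymp1$ | a whole source | $1$ | $\alpha N$ |
| $\alpha\ll\rho\ll1$ | a slab in a small source | $\rho^2$ | $\alpha\rho^2N$ |
| $\rho\lesssim\alpha$ | a slab in a dominant source | $\alpha^2$ | $\alpha^3N$ |

**Remark 1.** Consider one globally linear Gaussian source at $\ell_2$ distance $d$ from the target, screened at a level $M\le d\wedge1$ as in Xing et al. (2026). Then $\alpha\asymp\rho\asymp M/d$ and $\Delta\asymp\alpha M^2$, so $\Delta/\vartheta\asymp d^2$ for every $M$. The loss of depth cancels the reduction in bias. Step 2 of the proof of Theorem 2 uses only globally linear sources, and shows that no estimator beats $d^2\wedge(s\log p/n_0)$ in that model. The oracle rate is therefore unattainable there in general, in line with the lower bound of Li et al. (2022).

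**Remark 2.** A restricted eigenvalue condition on the selected design does not remove the loss. For a unit vector $u$ with $u_1=u_2=0$, consider the region $\{|u^\top x-\operatorname{sign}(x_1x_2)|\le M\}$, where $M\le1/2$. Under $N(0,I_p)$ it has mass $\alpha\asymp M$ and conditional second moment matrix $I_p+O(M)$. Step 1 of the proof of Theorem 2, with the reference source quantile $r\operatorname{sign}(x_1x_2)$ in place of zero, still limits the effective sample size to order $\alpha^3N$.

### 3.2 When computation is restricted

We now drop Assumption 3 and use the following condition.

**Assumption 4.** There is one source, and the covariates are $N(0,I_p)$ in both samples. For $x$ in a Borel set $G$, the law of $Y-x^\top\beta$ given $X=x$ is a fixed unknown law $F$. It is regular at zero and has a density that is at least $\kappa$ on $[-1,1]$.

We first record the performance of all-in-or-all-out. The argument is standard.

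**Proposition 1.** *Let $X\sim N(0,I_p)$, and let the law of $Y$ given $X=x$ be regular at $x^\top\beta$ outside a set of probability $\gamma\le1/2$. Suppose that $e_n^2=s\log p/n+\gamma^2\log(e/\gamma)\le c$. With a suitable penalty of order $e_n/\sqrt s$, $\ell_1$-penalized quantile regression on $n$ observations has error at most $Ce_n$ with probability at least $0.9$.*

The case $\gamma=0$ covers target-only estimation, including the pilot in Algorithm 3. The better of discarding and using the whole source thus has squared error of order at most
$$\frac{s\log p}{n_0}\wedge\Big\{\frac{s\log p}N+\gamma^2\log\frac e\gamma\Big\}. \tag{3.2}$$

**Theorem 3.** *Suppose that Assumptions 2 and 4 hold, and use the notation (2.2). Let $\epsilon\le c$, $\epsilon\le\rho\le\sqrt\Lambda$ and $\Lambda s\log p\le cn_0$. If $\mathbb P(X\in G_\rho)\ge\epsilon$ and $N\ge p^{3m}$, then with probability at least $3/4$,*
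$$\|\hat\beta_{\mathrm{rw}}-\beta\|^2\le C(\epsilon^2+\Lambda/n_0).$$
*Algorithm 3 uses a number of operations polynomial in $N$ and $n_0$.*

No convexity or entropy condition is placed on $G$. We show next that the exponent $m\asymp\Lambda^2/\rho^2$ is necessary in the statistical query (SQ) model of Kearns (1998).

An *SQ estimator of complexity $Q$* sees the entire target sample and has unlimited computing power. It accesses the source through at most $Q$ adaptively chosen functions $\phi:\mathbb R^{p+1}\to[-1,1]$. For each, it receives a number within $1/Q$ of $\mathbb E\phi(X,Y)$. This model captures methods based on moments and gradients, but it does not contain every polynomial-time algorithm.

For $M>0$, let $\mathcal Q(M)$ be the set of laws satisfying Assumptions 2 and 4 with $\|\beta\|\le1$ and $G=\{|v^\top x|\le M\}$. Here $v$ has $s$ entries equal to $s^{-1/2}$ and the rest zero. For an integer $m\ge1$, define
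$$B(M,m)=6m(1+M)e^{M^2/2}\min\{e^{3M\sqrt m},(1+2M^2)^m\}.$$

**Theorem 4.** *Suppose that $s\le\sqrt p/2$, $8Q^2\le s^m$ and $32Q^3\le p^{\sqrt s/3}$. For every SQ estimator of complexity $Q$, there are a law in $\mathcal Q(M)$ and valid query answers under which, with probability at least $1/2$, its squared error is at least*
$$c\left\{\frac{s\log p}{n_0}\wedge\frac1{B(M,m)^2\log(4Q)}\right\}.$$

**Corollary 1.** *Let $p\to\infty$ with $p^{1/A}\le s\le\sqrt p/2$.*

*(a) Suppose that $p^{-A}\le\epsilon\le1/\log p$, $1/\Lambda\le\rho\le\sqrt\Lambda/4$, and*
$$\Lambda/n_0\le\epsilon^2\ll s\log p/n_0\le c/\Lambda .$$
*Consider all laws satisfying Assumptions 2 and 4 with $\mathbb P(X\in G_\rho)\ge\epsilon$. The least SQ complexity that guarantees squared error $C\epsilon^2$ with probability $3/4$ is*
$$p^{\Theta(\rho^{-2}\log^2(1/\epsilon))}.$$

*(b) Suppose that the slabs in $\mathcal Q(M)$ miss a probability $\gamma\in[p^{-A},1/2]$. Every SQ estimator of complexity at most $p^A$ has, in the worst case and with probability at least $1/2$, squared error at least*
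$$c\{(s\log p/n_0)\wedge\gamma^2(\log p)^{-C}\}.$$

Thus $\rho^{-2}$ multiplies the sample size in the statistical problem, and multiplies its logarithm in the computational problem. Part (b) matches (3.2) up to logarithms when $\gamma^2\ge s\log p/N$. For smaller $\gamma$, using the whole source already achieves the full-sample rate up to a logarithm.

As an example, let 99% of the source follow the target model exactly, and take $n_0=(s\log p)^2$ and $N=(s\log p)^3$. Theorem 1, applied to the slabs of $\mathcal Q(M)$, gives squared error $O(1/n_0)$. Every polynomial SQ estimator has worst-case squared error of order at least $s\log p/n_0$, as if the source did not exist.

## References

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*, 39, 82–130.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

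Calderon, D., Juba, B., Li, S., Li, Z., and Ruan, L. (2020). Conditional linear regression. *AISTATS*.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 66, 321–352.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. *STOC*.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T., and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

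Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5, 210–216.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. *STOC*.

Izzo, Z., Liu, R., and Zou, J. (2023). Data-driven subgroup identification for linear regression. arXiv:2305.00195.

Juba, B. (2017). Conditional sparse linear regression. *ITCS*.

Karmalkar, S., Klivans, A. R., and Kothari, P. K. (2019). List-decodable linear regression. arXiv:1905.05679.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45, 983–1006.

Klivans, A. R., O'Donnell, R., and Servedio, R. A. (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.

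Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *J. R. Stat. Soc. B*, 84, 149–173.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. System Sci.*, 49, 149–167.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206.

Sudan, M., Trevisan, L., and Vadhan, S. (2001). Pseudorandom generators without the XOR lemma. *J. Comput. System Sci.*, 62, 236–266.

Sun, H., Chzhen, E., Ganassali, L., and Stoltz, G. (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.*, 118, 2684–2697.

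Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Xing, X., Wang, Y., and Xu, W. (2026). Beyond source-level transfer: Sample-level learning for high-dimensional quantile regression. arXiv:2610.09722.

Zhang, Y. and Zhu, Z. (2025). Transfer learning for high-dimensional quantile regression via convolution smoothing. *Statist. Sinica*, 35, 939–958.

Zhao, J., Zheng, S., and Leng, C. (2026). Residual importance weighted transfer learning for high-dimensional linear regression. *J. Amer. Statist. Assoc.* arXiv:2311.07972.

# Supplementary Material

Sections S1–S3 prove the results of Section 3.1, and Sections S4–S6 prove those of Section 3.2.

We use the Gaussian interpolation of Maurey and Pisier (Pisier, 1986) twice. Let $Z,Z'$ be independent $N(0,I_p)$ vectors and let $Z_\phi=Z\cos\phi+Z'\sin\phi$. Then $Z_\phi$ and its derivative $\dot Z_\phi$ are independent standard normal vectors. For Lipschitz $h$, the theorems of Rademacher and Fubini give, almost surely,
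$$h(Z_\theta)-h(Z)=\int_0^\theta\nabla h(Z_\phi)^\top\dot Z_\phi\,d\phi. \tag{S0}$$

## S1 Proofs of Lemmas 1 and 2

### S1.1 Proof of Lemma 1

When some expert is active, the function defining $V_i$ is continuous and nonincreasing, positive near $-\infty$ and negative near $+\infty$. So its smallest root exists. The choice of $V_i$ preserves the total weight. Hence $0<\omega_n(e)\le1$ for every $e$.

**(a)** Fix $e=(G,b)$, and condition on the past and on $W_i$. Write $c_i=c_i(e)$ and $\eta_i=\mathbf 1_G(W_i)\eta_b(W_i)$. Let $g_i=\tau-F(V_i\mid W_i)$ be the conditional mean of $\psi_\tau(Y_i-V_i)$. We claim that
$$c_ig_i\ge\kappa c_i^2/2-8\eta_i^2/\kappa. \tag{S1.1}$$
This is immediate if $W_i\notin G$ or $\eta_i=1$. Otherwise the conditional law is regular at a point $q$ with $|q-X_i^\top b|=\eta_i$.

If $|X_i^\top b-V_i|\ge2\eta_i$, then $q-V_i$ has the sign of $c_i$, and $|q-V_i|\ge|c_i|/2$. Therefore $c_ig_i\ge\kappa c_i^2/2$. In the remaining case, $|c_i|\le2\eta_i$ and $|g_i|\le3\eta_i/\kappa$, which also gives (S1.1).

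Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, the conditional mean of $\omega_{i-1}(e)/\omega_i(e)$ is at most
$$1-\kappa c_ig_i/8+\kappa^2c_i^2/32\le\exp(-\kappa^2c_i^2/32+\eta_i^2).$$
Iterating and using $\omega_n(e)\le1$, we obtain
$$\mathbb E\exp\Big\{\kappa^2S(e)/32-\sum_i\eta_i^2\Big\}\le1/\omega_0(e).$$
Also $\mathbb E\exp(\sum_i\eta_i^2)\le e^{2n\Delta(e)}$, because $e^y\le1+2y$ on $[0,1]$. Two applications of Markov's inequality prove (a).

**(b)** The inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\mathbb E\exp\{\bar S(e)/2-S(e)\}\le1$. Multiply by $\omega_0(e)$, sum over $e$, and apply Markov's inequality.

**(c)** Let $R=\log(1/\omega)+t+n\|b-\beta\|^2$. In the target, the discrepancy of $b$ is at most $\zeta\|b-\beta\|^2$. Thus (a) gives $S(b)\le CR$. The definition of $\hat b$ and part (b) then give $\bar S(b)+\bar S(\hat b)\le CR$. Since $|\chi|$ is subadditive,
$$n\,\mathbb E_X\chi\{X^\top(\hat b-b)\}^2\le CR .$$
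Assumption 1 implies $\mathbb P(|X^\top v|\ge\sigma\|v\|/2)\ge1/2$, so $\mathbb E\chi(X^\top v)^2\ge c(\|v\|^2\wedge1)$. The triangle inequality completes the proof. ∎

### S1.2 Proof of Lemma 2

Write $d=6400r/\sigma$.

**Step 1: thin regions, $\rho\le\alpha$.** We use characteristic functions, as in the concentration inequality of Esseen (1966). Put $\nu=2r\alpha\le1$. By Markov's inequality,
$$\mathbb P(W\in G^j,\ |X^\top b_j-V|>\nu)\le r^2\alpha^3/\nu^2=\alpha/4 .$$
Hence $\mathbb P(|X^\top b_j-V|\le\nu)\ge\alpha/2$.

Let $\xi\sim N(0,1)$ be independent of everything else. We have $\mathbf 1\{|y|\le\nu\}\le2e^{-y^2/(2\nu^2)}=2\mathbb Ee^{\mathrm i\xi y/\nu}$. Average over $j$ and take the modulus, which removes $V$:
$$\frac\alpha2\le2\,\mathbb E\Big|\frac1J\sum_{j=1}^Je^{\mathrm i\xi X^\top b_j/\nu}\Big|.$$
Given $\xi$, the second moment of this modulus is at most $J^{-1}+\exp\{-\xi^2\sigma^2d^2/(2\nu^2)\}$, by Assumption 1. Therefore
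$$\frac\alpha2\le\frac2{\sqrt J}+2\,\mathbb Ee^{-\xi^2\sigma^2d^2/(4\nu^2)}\le\frac2{\sqrt J}+\frac{2\sqrt2\,\nu}{\sigma d}\le\frac2{\sqrt J}+\frac\alpha4 .$$
This gives $J\le64/\alpha^2$.

**Step 2: deep regions, $\rho>\alpha$.** We show that a deep point determines the slope, in the spirit of local list decoding (Sudan et al., 2001). Let $m_j(t)=\mathbb P(W\in G^j_t)$. Choose $t_j$ to maximize $t^2m_j(t)$ over $t\in\{2^{-i}\rho:i\ge0\}$. Then
$$t_j^2m_j(t_j)\ge\rho^2\alpha,\qquad m_j(t_j/2)\le4m_j(t_j). \tag{S1.2}$$
Fix $t=2^{-i}\rho$, and consider the indices with $t_j=t$. Define
$$h_j=\{(2D_{G^j}/t-1)\vee0\}\wedge1,\qquad a_j=\mathbb Eh_j(W).$$
Then $h_j\le\mathbf 1_{G^j}$ and $a_j\ge m_j(t)\ge4^i\alpha$. The function $h_j$ is $(2/t)$-Lipschitz in $x$ and vanishes where $D_{G^j}<t/2$. So (S1.2) gives $\mathbb E\|\nabla_xh_j(W)\|\le8a_j/t$.

Set $\theta=t/160$, $X'=U+\sigma Z_\theta$ and $W'=(L,X')$. Let $V'$ be the value of $V$ at $W'$, with the same random index. The pair $(W',V')$ has the law of $(W,V)$. Applying (S0) given $(L,U)$,
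$$\mathbb E|h_j(W')-h_j(W)|\le8\theta\sigma a_j/t\le a_j/20 .$$
Put $\nu=5rt\le1$ and $E_j=\{|X'^\top b_j-V'|>\nu\}$. Markov's inequality and (S1.2) yield
$$\mathbb E[h_j(W)\mathbf 1_{E_j}]\le\frac{a_j}{20}+\frac{r^2\alpha\rho^2}{\nu^2}\le\frac{a_j}{20}+\frac{a_j}{25}\le\frac{a_j}{10}.$$
Let $\mathcal F$ be generated by $L,U,Z$ and the random index, and let $\mathcal K_j=\{\mathbb P(E_j\mid\mathcal F)\le1/5\}$. The last display gives $\mathbb E[h_j(W)\mathbf 1_{\mathcal K_j^c}]\le a_j/2$. Hence $\mathbb P(\mathcal K_j)\ge a_j/2$.

These events are almost surely disjoint. On $\mathcal K_j\cap\mathcal K_l$, the event $|X'^\top(b_j-b_l)|\le2\nu$ would have conditional probability at least $3/5$. But $X'^\top(b_j-b_l)$ is conditionally normal, with standard deviation at least $\sigma d\sin\theta\ge\sigma d\theta/2$. That probability is thus at most $4\nu/(\sigma d\theta)=1/2$.

Consequently at most $2/(4^i\alpha)$ indices have $t_j=2^{-i}\rho$. Summing over $i$ gives $J\le8/(3\alpha)$. ∎

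## S2 Proof of Theorem 1

A vector with entries in $[-2p^A,2p^A]$ can be rounded to $\mathcal B$ without enlarging its support, with squared error at most $1/(n_0\vee N)$. The list in Algorithm 2 has total weight at most one and depends only on the source sample. By Lemma 1(c), it suffices to find a listed vector $v$, of weight $\omega$, whose *cost*
$$\|v-\beta\|^2+\log(1/\omega)/n_0$$
obeys the claimed bound. The rounded version of $\beta$ has cost at most $Cs\log p/n_0$. This proves the target-only bound, and the condition on $n_0$ removes the truncation at one.

**Step 1: choice of indices.** Choose $a$ with $\alpha/4<\bar\alpha:=2^{-a}\le\alpha/2$. If $\rho\ge2\bar\alpha$, choose $j<a$ with $\rho/2<2^{-j}\le\rho$. Otherwise take $j=a$. Then $\bar\rho:=\rho_{a,j}\le\rho$ and
$$\bar\vartheta:=\vartheta(\bar\alpha,\bar\rho)=2^{-a}4^{-j}\ge\vartheta/64 .$$
Let $R=\{H/N+\Delta(G,b)\}/\vartheta$, and let $C_1$ be a large constant. Take the least integer $m\ge0$ such that $r^2:=4^m/n_0\ge C_1R$. Thus $r^2\le1/n_0+4C_1R$.

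If $r>1/25$, the target-only bound already implies the theorem. Assume that $r\le1/25$. Then $\alpha N\ge C_1H$, and $(a,j,m)$ lies in the range used by the algorithm.

**Step 2: screening.** Round $b$ to $b'\in\mathcal B_s$. Then $\Delta(G,b')\le2\Delta(G,b)+2\zeta/N$. Note that $\log|\mathcal G\times\mathcal B_s|\le CH$. For large $C_1$, the following hold together with probability at least $1-5e^{-H}$.

1. $S(G,b')\le r^2\bar\vartheta N$. This is Lemma 1(a) with $t=H$.
2. At least $\bar\alpha N$ observations lie in $G_{\bar\rho}$. By Chernoff's bound, this fails with probability at most $e^{-\alpha N/8}$.
3. Every $G'\in\mathcal G$ with at least $\bar\alpha N$ observations in $G'_{\bar\rho}$ has $\mathbb P(W\in G'_{\bar\rho})\ge\bar\alpha/2$. This fails with probability at most $|\mathcal G|e^{-\bar\alpha N/6}$.
4. Every expert with $S(e)\le r^2\bar\vartheta N$ has $\bar S(e)\le3r^2\bar\vartheta N$. This is Lemma 1(b) with $t=H$.

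By the first two statements and (2.1), $b'\in\mathcal C_{a,j,m}$.

**Step 3: ranking.** Hold the source sample fixed. Let $V=v_I(W)$, where $W$ is a new draw and $I$ is uniform on $[N]$. By the last two statements, each member of $\mathcal C_{a,j,m}$, together with its region from (2.1), satisfies the conditions of Lemma 2 with parameters $(\bar\alpha/2,\bar\rho,5r)$. With $C_2=32000/\sigma$, every $C_2r$-separated subset of $\mathcal C_{a,j,m}$ therefore has at most $2^{12}/\alpha^2$ elements.

If $b'$ is at distance at least $C_2r$ from the first $l$ ranked elements, then the first $l+1$ elements are $C_2r$-separated. So some $b''$ of rank at most $2^{12}/\alpha^2$ lies within $C_2r$ of $b'$. The logarithm of its inverse weight is at most $C\{\log(e/\alpha)+m\}$, and $m/n_0\le r^2$.

Finally, keep the entries of $\beta-b$ whose squares exceed $\log p/n_0$, and round the result to $\delta\in\mathcal B$. The listed vector $b''+\delta$ has cost at most
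$$C\Big\{r^2+\frac{\log(e/\alpha)}{n_0}+\sum_l\Big((\beta_l-b_l)^2\wedge\frac{\log p}{n_0}\Big)\Big\}.$$
Since $r^2\le1/n_0+4C_1R$, the theorem follows. ∎

## S3 Proof of Theorem 2

We use the polynomial designs of Nisan and Wigderson (1994).

**Lemma S1.** *Let $1\le k\le s\le\sqrt p/2$ and $p\ge64$. Any $\lfloor p/2\rfloor$ coordinates support at least $p^{k/3}$ unit vectors, each with $s$ entries equal to $s^{-1/2}$, whose pairwise inner products lie in $[0,(k-1)/s]$.*

*Proof.* Take a prime $q\in(p/(4s),p/(2s)]$, so that $q\ge s\vee p^{1/3}$. Identify $sq$ coordinates with $E\times\mathbb F_q$, where $E\subseteq\mathbb F_q$ has $s$ elements. As supports, use the graphs over $E$ of the $q^k$ polynomials of degree less than $k$. Two such graphs share at most $k-1$ points. ∎

Let $\mathcal U$ be the family with $k=\lceil s/2\rceil$. Its members are more than one apart, and $\log|\mathcal U|\ge s\log p/6$.

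We use the following form of Fano's inequality. Suppose that $J\ge2$ laws each have Kullback–Leibler divergence at most $(\log J)/10$ from a common law. Then every test among them has average error at least $1/4$, and at least $3/4$ if $J\ge128$. The case $J=2$ follows from Pinsker's inequality.

Take standard normal covariates, and unit-variance normal errors with $\tau$-quantile zero. The hypotheses have $\beta=ru$, $u\in\mathcal U$. If $q$ is the source quantile function, the divergence from the law with $\beta=0$ and $q=0$ is
$$\{n_0r^2+N\,\mathbb Eq(W)^2\}/2 .$$
It suffices to treat the three terms in the braces of (3.1) separately, each truncated at $s\log p/n_0$.

**Step 1: sampling error.** Choose $M\in[4(\rho\vee\alpha),8(\rho\vee\alpha)]$ such that $1/(M\sqrt s)$ is a grid value. This is possible because $p^{-A}\le\rho\vee\alpha\le1$. Then
$$G^u=\{1\}\times\{|u^\top x|\le M\}\in\mathcal G_{\mathrm{sl}}.$$
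For $\xi\sim N(0,1)$ we have $\mathbb P(|\xi|\le M/2)\ge\mathbb P(|\xi|\le2\alpha)\ge\alpha$. Give label 1 probability $\alpha/\mathbb P(|\xi|\le M/2)$, and give label 2 the rest. Then $\mathbb P(W\in G^u_\rho)\ge\alpha$ and $\mathbb P(W\in G^u)\le2\alpha$. Hence
$$\mathbb E[\mathbf 1_{G^u}(W)(ru^\top X)^2]\le2\alpha M^2r^2\le128\,\vartheta r^2. \tag{S3.1}$$
Set $q(w)=\mathbf 1_{G^u}(w)\,ru^\top x$. Then $\Delta(G^u,\beta)=0$, and the divergence is at most $(n_0+128\vartheta N)r^2/2$. Fano's inequality applies with $r^2=cs\log p/(n_0+\vartheta N)$.

**Step 2: discrepancy.** Keep the same regions and set $q=0$. By (S3.1), $\Delta(G^u,\beta)\le128\vartheta r^2$. The divergence is $n_0r^2/2$. We may take $r^2=c\{(s\log p/n_0)\wedge(\Delta/\vartheta)\}$.

**Step 3: ambiguity between sources.** Let $J=\lfloor K\wedge\alpha^{-1}\rfloor\wedge|\mathcal U|\ge2$, and choose distinct $u_1,\dots,u_J\in\mathcal U$. Give source $k\le J$ probability $1/J$ and coefficient $ru_k$. Under hypothesis $k$, let $\beta=ru_k$ and $G=\{k\}\times\mathbb R^p$. The source law is the same under all hypotheses, so only the target contributes to the divergence. We may take $r^2=\log J/(5n_0)$.

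In each step, the estimation error is at least $r/2$ with probability at least $1/4$ under some hypothesis. ∎

## S4 Proof of Proposition 1

Let $\mathcal R(v)$ and $\hat{\mathcal R}(v)$ be the population and empirical increments of the check loss from $\beta$ to $\beta+v$. At a regular point $x$, the conditional increment is at least $\kappa\chi(x^\top v)^2/2$. Elsewhere it is at least $-|x^\top v|$. With probability at least $1/4$, the point $X$ is regular and $|X^\top v|\ge\|v\|/4$. Together with the Gaussian tail bound, this gives
$$\mathcal R(v)\ge c_1\|v\|^2-C\gamma\sqrt{\log(e/\gamma)}\,\|v\|,\qquad\|v\|\le1 .$$
For $r\le1$, let $\mathcal K=\{v:\|v\|\le r,\ \|v\|_1\le4\sqrt s\,r\}$. Symmetrization and contraction give $\mathbb E\sup_{\mathcal K}|\hat{\mathcal R}-\mathcal R|\le Cr\sqrt{s\log p/n}$. So, with probability at least $0.9$, we have $\hat{\mathcal R}(v)\ge c_1\|v\|^2-C_1e_nr$ on $\mathcal K$, where $C_1$ does not depend on $r$.

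Take the penalty $\lambda=C_1e_n/\sqrt s$ and the radius $r=4C_1e_n/c_1$. On $\mathcal K$, the penalized increment is at least
$$c_1\|v\|^2-C_1e_nr+\lambda(\|v\|_1-2\sqrt s\,r).$$
This is positive if $\|v\|=r$ or $\|v\|_1=4\sqrt s\,r$. By convexity, every minimizer lies in $\mathcal K$. ∎

## S5 Proof of Theorem 3

Let $\delta=\beta-\tilde\beta$. By Proposition 1, $\|\delta\|\le1/(4\sqrt\Lambda)$ with probability at least $0.9$. Condition on such a pilot. If $\delta=0$, the list contains $\beta$, so assume that $\delta\ne0$. Define
$$g(x)=\mathbb E[\psi_\tau(Y-X^\top\tilde\beta)\mid X=x],\qquad g_0(x)=\tau-F(-x^\top\delta).$$
Both functions are bounded by one, and they agree on $G$.

Let $\mathsf Pf(z)=\mathbb Ef(z\cos\theta+Z'\sin\theta)$. This Ornstein–Uhlenbeck operator multiplies $\mathrm{He}_{\mathbf j}$ by $(\cos\theta)^{|\mathbf j|}$. Its use for low-degree approximation follows Klivans et al. (2008). We have $\nabla\mathsf Pf(z)=\cot\theta\,\mathbb E[Z'f(z\cos\theta+Z'\sin\theta)]$, so Bessel's inequality gives
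$$\|\nabla\mathsf Pf(z)\|\le\theta^{-1}\{\mathsf P(f^2)(z)\}^{1/2}. \tag{S5.1}$$
Note that $\epsilon^2\le\theta\le1/4$ and $m\theta^2\ge20\Lambda$.

**Step 1: estimation of the smoothed gradient.** Let $g_{\mathbf j}$ be the Hermite coefficients of $g$. Each $\hat g_{\mathbf j}$ is unbiased for $g_{\mathbf j}$, with variance at most $1/N$. There are at most $(p+1)^m$ indices of degree at most $m$. The identity $\mathbb E\|\nabla\sum a_{\mathbf j}\mathrm{He}_{\mathbf j}(Z)\|^2=\sum|\mathbf j|a_{\mathbf j}^2$ yields
$$\mathbb E\|\nabla\hat g(Z)-\nabla\mathsf Pg(Z)\|^2\le\frac{m(p+1)^m}N+\sup_{k>m}ke^{-k\theta^2}\le2\epsilon^6 .$$
For the first term we used $N\ge p^{3m}$ and $m\ge6\Lambda$. For the second we used $ke^{-k\theta^2}\le\theta^{-2}e^{-k\theta^2/2}$.

Apply Markov's inequality twice. With probability at least $1-2\epsilon$ over the source sample,
$$\mathbb P_Z\{\|\nabla\hat g(Z)-\nabla\mathsf Pg(Z)\|>\epsilon\}\le\epsilon^3. \tag{S5.2}$$

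**Step 2: most clouds around deep points stay in the region.** The function $h=D_G\wedge\rho$ is 1-Lipschitz. By (S0) and Jensen's inequality, $\mathbb Ee^{\lambda\{h(Z)-h(Z_\theta)\}}\le e^{\lambda^2\theta^2/2}$ for every $\lambda$. Hence
$$\mathbb P(Z\in G_\rho,\ Z_\theta\notin G)\le e^{-\rho^2/(2\theta^2)}=\epsilon^8 .$$
So the set of $z\in G_\rho$ with $\mathsf P\mathbf 1_{G^c}(z)>\epsilon^6$ has probability at most $\epsilon^2$. At every other $z\in G_\rho$, (S5.1) gives
$$\|\nabla\mathsf Pg(z)-\nabla\mathsf Pg_0(z)\|\le2\epsilon^3/\theta\le2\epsilon. \tag{S5.3}$$

**Step 3: the gradient points toward the target.** As in Brillinger (1982), the gradient is parallel to the unknown coefficient:
$$\nabla\mathsf Pg_0(z)=a(z)\delta,\qquad a(z)=\cos\theta\;\mathbb EF'\{-\delta^\top(z\cos\theta+Z'\sin\theta)\}.$$
Outside a set of probability $\epsilon^2$, we have $|z^\top\delta|\le2\sqrt\Lambda\|\delta\|\le1/2$. The variable $\delta^\top Z'\sin\theta$ has standard deviation at most $1/16$. Assumption 4 then gives $a(z)\ge\kappa/2$. Also, $\|a(z)\delta\|\le\epsilon^{-2}$ by (S5.1).

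Combine these facts with (S5.2) and (S5.3). A set of $z$ of probability at least $\epsilon-2\epsilon^2-\epsilon^3\ge\epsilon/2$ satisfies
$$\|\nabla\hat g(z)-a(z)\delta\|\le3\epsilon,\qquad a(z)\ge\kappa/2 .$$
Some $z_l$ falls in this set, except with probability $e^{-1/(2\epsilon)}$. Choose $k$ with $|k\epsilon^3-1/a(z_l)|\le\epsilon^3$. Then
$$\|\tilde\beta+k\epsilon^3\nabla\hat g(z_l)-\beta\|\le3\epsilon(2/\kappa+\epsilon^3)+\epsilon\le C\epsilon .$$
The list has at most $4\epsilon^{-6}$ members. Lemma 1(c) with $t=5$ proves the error bound. For small $\epsilon$, the total failure probability is below $1/4$.

The pilot solves a linear program. There are at most $N$ Hermite coefficients and at most $4N$ candidates. Each forecast in the selection step is a root of a piecewise linear function. The number of operations is therefore polynomial. ∎

## S6 Proofs of Theorem 4 and Corollary 1

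We use the hidden direction method of Diakonikolas et al. (2017) and the correlation argument of Feldman et al. (2017). The dependence on depth comes from the following construction.

**Lemma S2.** *For $M>0$ and $m\ge1$, there is a function $\mu$ with $\mu=1$ on $[-M,M]$ and $|\mu|\le B(M,m)$, which is orthogonal under $N(0,1)$ to every polynomial of degree less than $2m$.*

*Proof.* Let $\varphi$ be the standard normal density. Let $\mathcal L_j$ be the Laguerre polynomials, which are orthonormal for $e^{-y}dy$ on $(0,\infty)$. For $y\ge0$ they satisfy $|\mathcal L_j(y)|\le e^{y/2}$ (Szegő, 1975, (7.21.3)), and
$$0\le\mathcal L_j(-y)=\sum_i\binom ji\frac{y^i}{i!}\le\min\{e^{2\sqrt{jy}},(1+y)^j\}. \tag{S6.1}$$
Put $y(x)=2(x^2-M^2)$ and $a_j=\int_{-M}^M\mathcal L_j(y(x))\varphi(x)\,dx$. For $|x|>M$, define
$$\mu(x)=-\frac{2|x|e^{-y(x)}}{\varphi(x)}\sum_{j<m}a_j\mathcal L_j(y(x)).$$
Since $dy=4x\,dx$, orthonormality gives $\int_{|x|>M}\mathcal L_k(y(x))\mu(x)\varphi(x)\,dx=-a_k$ for $k<m$. Thus $\mu$ is orthogonal to all even polynomials of degree at most $2m-2$. It is orthogonal to odd polynomials by symmetry.

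For $|x|>M$, we have $\varphi(x)=\varphi(M)e^{-y/4}$ and $|x|e^{-y/4}\le M+1$. Hence
$$|\mu(x)|\le2m(1+M)\max_{j<m}a_j/\varphi(M).$$
Bounding $a_j$ by (S6.1) with $y\le2M^2$ proves the lemma. ∎

### S6.1 Proof of Theorem 4

**Step 1: the family of laws.** Write $B=B(M,m)$. Place the family $\mathcal U$ of Section S3 on one half of the coordinates. On the other half, apply Lemma S1 with $k=\lceil\sqrt s\rceil$. This gives a family $\mathcal V$ with $|\mathcal V|\ge p^{\sqrt s/3}$ and inner products at most $s^{-1/2}$. Set
$$r^2=\frac{\log|\mathcal U|}{5n_0}\wedge\frac1{8B^2\log(4Q)}.$$
Let $f$ be the standard Laplace density, shifted to have $\tau$-quantile zero. For $(u,v)\in\mathcal U\times\mathcal V$, let the target have coefficient $ru$ and error density $f$. With $t=ru^\top x$, give the source response the conditional density
$$f_{u,v}(y\mid x)=\begin{cases}f(y)+\mu(v^\top x)\{f(y-t)-f(y)\},&|t|\le1/(2B),\\ f(y-t),&|t|>1/(2B).\end{cases}$$
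In the first case, $|f(y-t)/f(y)-1|\le e^{|t|}-1\le1/B$, so this is a density. It equals $f(y-t)$ whenever $|v^\top x|\le M$. Each of these laws thus belongs to $\mathcal Q(M)$.

**Step 2: one query detects few directions.** Let $\mathbb P_0$ be the source law under which $Y$ has density $f$ and is independent of $X$. Fix $u$ and define
$$\xi_v(x,y)=\mu(v^\top x)\,\mathbf 1\{|t|\le1/(2B)\}\{f(y-t)/f(y)-1\}.$$
Then $|\xi_v|\le1$. Under $\mathbb P_0$, the pair $(u^\top X,Y)$ is independent of $(v^\top X,v'^\top X)$. The Hermite expansion of $\mu$ has no terms of degree below $2m$. Therefore, for $v\ne v'$,
$$|\mathbb E_0\xi_v\xi_{v'}|\le B^{-2}\,|\mathbb E\mu(v^\top X)\mu(v'^\top X)|\le(v^\top v')^{2m}\le s^{-m}.$$
For every query $\phi$, the choice of $r$ gives
$$|\mathbb E_{u,v}\phi-\mathbb E_0\phi-\mathbb E_0\phi\xi_v|\le2\,\mathbb P\{|ru^\top X|>1/(2B)\}\le2e^{-1/(8r^2B^2)}\le\frac1{2Q}.$$
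Suppose that $n$ directions $v$ have $|\mathbb E_0\phi\xi_v|>1/(2Q)$. Sum the corresponding $\xi_v$ with the signs of $\mathbb E_0\phi\xi_v$, and apply the Cauchy–Schwarz inequality:
$$\frac{n^2}{4Q^2}\le n+n^2s^{-m}\le n+\frac{n^2}{8Q^2}.$$
So $n\le8Q^2$. For all other $v$, the number $\mathbb E_0\phi$ is a valid answer to $\phi$.

**Step 3: reduction to the target sample.** Draw $u$ and $v$ independently and uniformly. Answer each query by $\mathbb E_0\phi$ when this is valid, and exactly otherwise.

Compare this with the run in which every answer is $\mathbb E_0\phi$. That run depends only on the target sample and the randomness of the estimator, so it is independent of $v$ given $u$. By Step 2, the two runs differ with probability at most $8Q^3/|\mathcal V|\le1/4$.

The divergence between $f(\cdot-t)$ and $f$ is $|t|+e^{-|t|}-1\le t^2/2$. The target sample thus has divergence at most $n_0r^2/2\le(\log|\mathcal U|)/10$ from its law under $\beta=0$. By Fano's inequality, the comparison run has error at least $r/2$ with probability at least $3/4$. The actual run does so with probability at least $1/2$. The same then holds for some fixed $(u,v)$. ∎

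### S6.2 Proof of Corollary 1

**(a)** The proof of Theorem 3 needs each $g_{\mathbf j}$ only to accuracy $p^{-3m/2}$. Let $R=2p^{3m/2}$. Query $\psi_\tau(y-x^\top\tilde\beta)\chi(\mathrm{He}_{\mathbf j}(x)/R)$ with tolerance $R^{-2}$, and multiply the answer by $R$. Clipping and tolerance each contribute an error of at most $1/R$. This implements Algorithm 3 with complexity $4p^{3m}$, which proves the upper bound.

For the lower bound, take $M=2\rho$. The slab then has $\mathbb P(X\in G_\rho)\ge c/\Lambda\ge\epsilon$. Now let $m=\lfloor\Lambda^2/(48\rho)^2\rfloor$. Then $m\to\infty$ and $m\le\Lambda^4=o(\sqrt s)$. Both $M^2/2$ and $3M\sqrt m$ are at most $\Lambda/8$, so $B\le C\Lambda^5\epsilon^{-1/4}$.

Every $Q\le s^{m/3}$ satisfies the conditions of Theorem 4 for large $p$. Moreover, $\log(4Q)\le C\Lambda^4\log p\le C\Lambda^4/\epsilon$. The squared error is therefore at least
$$c\{(s\log p/n_0)\wedge\epsilon^{3/2}\Lambda^{-14}\}\gg\epsilon^2$$
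with probability at least $1/2$. Since $s^{m/3}\ge p^{c\Lambda^2/\rho^2}$, part (a) follows.

**(b)** Take $m=3A^2$. The conditions of Theorem 4 hold for $Q\le p^A$ and large $p$. Since $\gamma\le e^{-M^2/2}$, we have $e^{M^2/2}\le1/\gamma$ and $M^2\le2A\log p$. Thus $B\le C\gamma^{-1}(\log p)^{m+1}$, and Theorem 4 gives the claim. ∎
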